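# Sharp limits on reconstructing degrees and weight statistics of noisy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to reconstruct any continuous property of the distribution of weights entering or leaving a node. Degrees are an example when the nonzero weights stay away from zero. The network has $n$ nodes, bounded pairwise couplings, independent white noise, weights in a known compact set, and degrees bounded by a power of $n$. It is observed for a time shorter, by a power of $n$, than the time needed to resolve one weight. Outside a countable set of critical powers, we compute the exact limit of the minimax error over all experiments. The data reveal an explicit number of moments of the weights, and the error equals the ambiguity that these moments leave. For dense networks with unit noise and weights of order $n^{-1/2}$, parameter identification takes time $n^{1+o(1)}$. The $k$-th moment ($k\ge2$) takes time $n^{1-1/(k-1)+o(1)}$ for incoming weights and $n^{1-1/k+o(1)}$ for outgoing weights. We also find the exponents for the weight law of a random network and for recovering two planted communities. The lower bounds hold under arbitrary feedback control. The matching experiments require strong control of every node, but only bounds and a normalization for the coupling functions.

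---

Many predictions about networked systems use only a summary of the interactions, such as the degrees, the share of inhibitory links or the connectance. One would like to measure such a summary without paying for the whole interaction matrix. Consider $n$ nodes obeying

$$
dx_i=\Big[\sum_{j\ne i}a_{ij}f_{ij}(x_i,x_j)+u_i(t)\Big]dt+\sigma\,dW_i,\qquad 0\le t\le T. \tag{1}
$$

Here $A=(a_{ij})$ is the interaction matrix, the $f_{ij}$ are coupling functions, and the $W_i$ are independent Brownian motions. The known terms $u_i$ contain the control inputs and any known intrinsic dynamics.

Angulo, Moreno, Lippner, Barabási and Liu [1] asked whether network reconstruction (NR), the recovery of a property of $A$, is easier than parameter identification (PI), the recovery of $A$ itself. For exact recovery without noise, their answer was generically negative: both tasks require persistent excitation, meaning that certain Gram matrices are nonsingular. They also showed that prior bounds on the weights can relax this condition. How much can be saved when the data are noisy and a small error is acceptable?

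Other work gives criteria for exact identification [2,3] and the time needed to recover all links [4,5]. Aggregate quantities such as the mean degree can be inferred in particular models [6,7]. In statistics, polynomial approximation and moment matching govern the estimation of functionals from independent observations [8,9]. Related methods reach sublinear sample sizes for covariance spectra and for regression with a nonadaptive design [10,11]. These results do not settle the question for (1), where the regressors depend on $A$ through the dynamics and can be steered by feedback. The lower bounds for adaptive sensing in [12] allow feedback, but concern recovery of the unknown vector and its support.

Here we find the exact asymptotic error, optimized over all experiments, for continuous properties of a node's weight distribution. We assume bounded couplings, a known set of possible weights and a polynomial degree bound, and we exclude critical observation times. In this setting NR can be easier than PI by a power of $n$. The power differs for incoming and outgoing links, and the advantage of incoming links disappears if the Gram matrices are well conditioned. The main step is a moment-matching inequality that survives arbitrary feedback.

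## I. Results

### A. Networks, experiments and properties

Fix $0<\beta\le1$, $B\ge1$ and a compact set $\mathbb V\subset[-1,1]$ containing $0$. Put $d=\lfloor n^\beta\rfloor$ and write $a_{ij}=aJ_{ij}$. The scales $a,\sigma>0$ are known and may depend on $n$.

A matrix $J$ is *admissible* if it has zero diagonal, entries in $\mathbb V$, and at most $d$ nonzero entries in each row and column. Coupling functions are *admissible* if they are bounded by $B$, are $B$-Lipschitz, and satisfy

$$f_{ij}(0,1)-f_{ij}(0,0)=1 .$$

This normalization removes the freedom to rescale $a_{ij}$ against $f_{ij}$.

An *experiment* chooses $x(0)$ and a causal feedback law for $u$, possibly at random, and records the whole trajectory. We only require that (1) with $A=0$ have a nonexploding solution that is unique in law. Passive observation is included. The data budget is

$$\lambda=a^2T/\sigma^2 .$$

When $\lambda\to0$, no single weight can be tested. When $\lambda\gg\log^2n$, all the $J_{ij}$ can be estimated with uniformly vanishing error (SI-1, SI-5). We take

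$$\lambda=n^{-\theta},\qquad\theta>0,$$

so $n^\theta$ is, up to logarithms, the saving in time relative to PI.

The *in-profile* $\mu_i^{\rm in}$ of node $i$ is the probability measure with mass $1/d$ at each nonzero entry of row $i$ and the remaining mass at $0$. The *out-profile* $\mu_i^{\rm out}$ is defined from column $i$. A *property* is a weakly continuous real function $\mathcal P$ on the probability measures on $\mathbb V$. If $0$ is isolated in $\mathbb V$, then $\mathcal P(\mu)=\mu(\mathbb V\setminus\{0\})$ is a property, and it gives the degree divided by $d$. The numbers of positive and negative links are obtained in the same way.

For $\bullet\in\{\rm in,out\}$, the minimax error is

$$
R_n^\bullet=\inf_{\text{experiment, estimator}}\ \sup_{J,f\text{ admissible}}\ \mathbb E\,\frac1n\sum_i\big|\widehat{\mathcal P}_i-\mathcal P(\mu_i^\bullet)\big| .
$$

### B. The data reveal a fixed number of moments

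Write $m_r(\mu)=\int b^r\mu(db)$. The ambiguity left by $k$ moments is

$$
E_k=\tfrac12\sup\{\mathcal P(\mu)-\mathcal P(\nu):\ m_r(\mu)=m_r(\nu)\text{ for }1\le r\le k\}.
$$

If $\mathcal P(\mu)=\int\varphi\,d\mu$, Hahn–Banach duality identifies $E_k$ with the error of best uniform approximation of $\varphi$ on $\mathbb V$ by polynomials of degree at most $k$. Define

$$
\Lambda_r^{\rm in}=\frac{d^2\lambda^r}{1+d\lambda},\qquad
\Lambda_r^{\rm out}=\frac{d^2\lambda^r}{n},\qquad
\Lambda_r^{\rm all}=n\Lambda_r^{\rm in}. \tag{2}
$$

Each has the order of a power of $n$. In Theorems 1–3 and Corollary 1 we exclude the countably many critical values of $\theta$ at which one of these exponents is zero. Let $k^\bullet$ be the number of integers $r\ge1$ with $\Lambda_r^\bullet\to\infty$.

**Theorem 1.** *For every property $\mathcal P$,*

$$\lim_{n\to\infty}R_n^{\rm in}=E_{k^{\rm in}},\qquad \lim_{n\to\infty}R_n^{\rm out}=E_{k^{\rm out}} .$$

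*The limits are the same if the couplings are any admissible functions known to the experimenter.*

The two denominators in (2) have a simple origin. Sources driven in unison add their effects on a target while its noise stays fixed. Pools of about $1/\lambda$ links turn out to be optimal, so a node needs only about $1+d\lambda$ pooled measurements. Outgoing links cannot be pooled in this way, because each of the possible targets has its own noise.

**Corollary 1.**

*(a) Some $\theta>0$ gives $R_n^{\rm in}\to0$ if and only if $\mathcal P$ is a function of finitely many moments. For the in-degree, with $0$ isolated in $\mathbb V$, this holds if and only if $\mathbb V$ is finite.*

*(b) If $\beta\le1/2$, then $R_n^{\rm out}\to E_0$, the error attainable without data.*

*(c) Let $\varphi$ be continuous on $\mathbb V$ with $\varphi(0)=0$, and let $\mathcal P(\mu)=\int\varphi\,d\mu$. The minimax expected error for the matrix $(\varphi(J_{ij}))/d$ in operator norm lies between $E_{k^{\rm out}}-o(1)$ and $2E_{k^{\rm out}}+o(1)$.*

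When $0$ is isolated in $\mathbb V$, part (c) covers the adjacency and sign patterns.

### C. Well-conditioned data lose the advantage of incoming links

Let $\boldsymbol f_i=(f_{ij}(x_i,x_j))_{j\neq i}$. Up to scale, the Gram matrix of [1] is

$$M_i=\frac{a^2}{\sigma^2}\int_0^T\boldsymbol f_i\boldsymbol f_i^{\mathsf T}\,dt .$$

Designs for PI aim to make it well conditioned. For NR this can be the wrong aim.

**Theorem 2.** *Fix admissible couplings. Suppose that a sequence of experiments satisfies $\|M_i\|\le\kappa_n\lambda$ with probability tending to one, uniformly in $i$ and admissible $J$, where $\kappa_n=n^{o(1)}$. Then every estimator of the values $\mathcal P(\mu_i^{\rm in})$ has worst-case error at least $E_{k^{\rm out}}-o(1)$.*

The diagonal entries of $M_i$ are at most $B^2\lambda$, so a condition number $n^{o(1)}$ implies the norm bound. For $\beta\le1/2$, such experiments allow no polynomial saving over PI, even for the in-degrees.

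### D. Connectance and communities

Put $p=d/n$ and $\pi_\mu=(1-p)\delta_0+p\mu$. In the next theorem $J$ is random and need not obey the degree bound. The couplings are admissible and may be known or unknown.

**Theorem 3.**

*(a) Let the off-diagonal entries of $J$ be independent with law $\pi_\mu$, where $\mu$ is an unknown probability measure on $\mathbb V$. The minimax expected error for $\mathcal P(\mu)$ tends to $E_{k^{\rm all}}$.*

*(b) Let $\mu\ne\nu$ be known probability measures on $\mathbb V$ with the same support, whose moments first differ at order $r$. Give the nodes independent uniform labels $z_i=\pm1$. Given the labels, draw the off-diagonal entries independently, from $\pi_\mu$ if $z_i=z_j$ and from $\pi_\nu$ otherwise. If $\Lambda_r^{\rm in}\to\infty$, some experiment yields labels $\hat z_i=\pm1$ with $|n^{-1}\sum_i z_i\hat z_i|\to1$ in probability. If $\Lambda_r^{\rm in}\to0$, this overlap tends to zero in probability for every experiment and estimator.*

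### E. Feedback cannot reveal further moments

The lower bounds in Theorems 1 and 3 come from the following inequality.

**Theorem 4.** *Let $\mu\ne\nu$ be probability measures on $[-1,1]$ with the same support and equal moments of all orders below $r$. Consider two priors for $J$. Under both, the entries outside a set $\mathcal J$ have the same fixed values, and the entries in $\mathcal J$ are independent, each with law $\pi_\mu$ or $\pi_\nu$. If $B^2\lambda\le1$, then for any admissible couplings and any experiment the total variation distance between the two laws of the data satisfies*

$$
\mathrm{TV}\le
\begin{cases}
C\log n\,\sqrt{N\Lambda_r^{\rm in}}&\text{if $\mathcal J$ is the off-diagonal part of $N$ rows},\\[2pt]
C\sqrt{\Lambda_r^{\rm out}}&\text{if $\mathcal J$ is the off-diagonal part of one column}.
\end{cases}
$$

*The constant depends only on $\mu,\nu,r,B$.*

Two effects enter the proof. First, the weights in a row mask one another, which effectively caps the eigenvalues of $M_i$ at order $1/p$. Second, with this cap in place, feedback costs only a logarithm in the bound.

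### F. Example

Take a dense network with $d=n$, $a=n^{-1/2}$ and $\sigma=1$, so that $\lambda=T/n$. Let

$$\mathbb V=[-1,-\tfrac12]\cup\{0\}\cup[\tfrac12,1],$$

a prior of the kind considered in [1]. For the degree, the best approximating polynomial can be taken even. The extremal property of Chebyshev polynomials, in the variable $b^2$, then gives

$$E_{2s}=E_{2s+1}=\frac{2}{2+3^s+3^{-s}} .$$

The following times are necessary and sufficient up to factors $n^{o(1)}$. The connectance column refers to the random networks of Theorem 3(a).

| Limiting error | Connectance | In-degrees$/n$ | Out-degrees$/n$ |
|---|---|---|---|
| $E_4=0.18$ | $n^{1/3}$ | $n^{2/3}$ | $n^{3/4}$ |
| $E_6\approx0.069$ | $n^{3/5}$ | $n^{4/5}$ | $n^{5/6}$ |
| $E_8\approx0.024$ | $n^{5/7}$ | $n^{6/7}$ | $n^{7/8}$ |
| $0$ | $n$ | $n$ | $n$ |

If instead $\mathbb V=\{-1,0,1\}$, then $E_1=1/2$ and $E_2=0$. In-degrees are recovered with error $o(n)$ in time $n^{\varepsilon}$ for any $\varepsilon>0$, while out-degrees take time $n^{1/2+o(1)}$.

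## II. Discussion

The equivalence of NR and PI found in [1] reappears here as a limiting case. When the weights range over intervals, degrees with vanishing error cost as much as the whole matrix, up to a factor $n^{o(1)}$. At any fixed positive error, in-degrees are cheaper by a power of $n$, and polynomial approximation on the prior set determines that power.

The lower bounds apply to passive recordings, but the matching experiments clamp every node by high-gain feedback. We do not determine the exponents attainable passively or with bounded inputs. We also leave open the critical values of $\theta$, bounded degrees and unbounded couplings. Our estimators lose logarithmic factors, which may hide the savings at moderate $n$.

## Supplementary Information

Constants $C$ do not depend on $n$ or on the experiment.

### SI-1. The likelihood

Use the time $s=a^2t/\sigma^2\in[0,\lambda]$, and set

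$$Y_i(s)=\frac a{\sigma^2}\Big(x_i(t)-x_i(0)-\int_0^tu_i\Big),\qquad \phi_i(s)=\boldsymbol f_i(x(t)).$$

Then $dY_i=\langle J_i,\phi_i\rangle ds+dW_i$, where $J_i$ is row $i$ and $W$ is now standard in the time $s$. By Girsanov's theorem, the law $P_J$ of the data, including the experimenter's random choices, satisfies

$$
\frac{dP_J}{dP_0}=\prod_i\exp\big(\langle J_i,h_i(\lambda)\rangle-\tfrac12J_i^{\mathsf T}M_i(\lambda)J_i\big), \tag{3}
$$

where $h_i(s)=\int_0^s\phi_i\,dY_i$ and $M_i(s)=\int_0^s\phi_i\phi_i^{\mathsf T}$. Changing one weight costs relative entropy at most $2B^2\lambda$, so no weight can be tested when $\lambda\to0$.

A *sensing model* is any family of the form (3) in which $Y=(Y_1,\dots,Y_N)$ is a standard Brownian motion under $P_0$, the $\phi_i$ are progressive processes in $\mathbb R^q$, and almost surely

$$
M_i(\lambda)_{jj}\le\ell\le1,\qquad M_i(\lambda)\preceq\Gamma I. \tag{4}
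$$

Network entries that are held fixed can be absorbed into $P_0$ by subtracting their drift from $Y$. If $q$ entries remain free in each of $N$ rows, we obtain a sensing model with $\ell=B^2\lambda$ and $\Gamma=q\ell$.

### SI-2. Two martingale inequalities

Write $\mathcal E_s(X)=\exp(X_s-\frac12\langle X\rangle_s)$.

**Lemma 1.** *Let $X$ be a continuous martingale with $X_0=0$ and $\langle X\rangle_\lambda\le\ell$. Let $\Delta$ be a finite signed measure annihilating polynomials of degree below $r$, with*

$$K=\int|b|^re^{b^2\ell/2}\,|\Delta|(db)<\infty .$$

*The martingales $V^{(l)}_s=\int b^l\mathcal E_s(bX)\,\Delta(db)$ satisfy $dV^{(l)}=V^{(l+1)}dX$ for $l<r$, and*

$$\|V^{(l)}_\lambda\|_2\le(4\ell)^{(r-l)/2}K,\qquad 0\le l\le r .$$

*Proof.* Since $\mathcal E(bX)^2=\mathcal E(2bX)e^{b^2\langle X\rangle}$, we have $\|\mathcal E_\lambda(bX)\|_2\le e^{b^2\ell/2}$. Minkowski's inequality gives the case $l=r$, and stochastic Fubini gives the differential identity. For $l<r$ we have $V^{(l)}_0=0$. Itô's isometry and Doob's inequality then give

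$$\|V_\lambda^{(l)}\|_2^2\le\ell\,\mathbb E\sup_s|V_s^{(l+1)}|^2\le4\ell\|V_\lambda^{(l+1)}\|_2^2 .\qquad\square$$

The next lemma is a version of the matrix Carleson embedding theorem [13]. We prove it by the Rademacher–Menshov argument.

**Lemma 2.** *Let $V$ be a continuous square-integrable martingale in $\mathbb R^q$. Let $\phi$ be progressive with $\int_0^\lambda\phi\phi^{\mathsf T}ds\preceq\Gamma I$. Then*

$$\mathbb E\int_0^\lambda\langle V_s,\phi_s\rangle^2ds\le(4+\log_2q)^2\,\Gamma\,\mathbb E|V_\lambda|^2 .$$

*Proof.* Let $\|\cdot\|_*$ be the seminorm whose square is the left side, and put $\rho^2=\Gamma\,\mathbb E|V_\lambda|^2$. Choose an integer $D$ with $q<2^D\le2q$, and define stopping times

$$s_l=\lambda\wedge\inf\Big\{s:\int_0^s|\phi|^2\ge l\Gamma\Big\},\qquad 0\le l\le2^D .$$

Then $s_0=0$ and $s_{2^D}=\lambda$. For $0\le j\le D$, let $V^{[j]}$ equal $V_{s_{2^jl}}$ on $[s_{2^jl},s_{2^j(l+1)})$.

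For any vector $w$ and interval $I$, we have $\int_I\langle w,\phi\rangle^2\le\Gamma|w|^2$ pathwise. Hence $\|V^{[D]}\|_*\le\rho$.

On the $l$-th interval of level $j$, the difference $V^{[j]}-V^{[j+1]}$ is zero if $l$ is even. If $l$ is odd, it is the increment of $V$ over the preceding interval. These increments are orthogonal, so $\|V^{[j]}-V^{[j+1]}\|_*\le\rho$.

Finally, $\int_{s_l}^{s_{l+1}}|\phi|^2\le\Gamma$. Doob's inequality on each such interval gives $\|V-V^{[0]}\|_*\le2\rho$. Adding these bounds gives $\|V\|_*\le(D+3)\rho$. $\square$

### SI-3. Proof of Theorem 4

**Lemma 3 (comparison).** *In a sensing model, consider two product priors with marginals supported in $[-c_0,c_0]$. Suppose that, for each entry $e$, the difference $\Delta_e$ of the marginals has norm at most $2p$ and annihilates polynomials of degree below $r$. Then the two mixtures satisfy*

$$\mathrm{TV}\le C(c_0,r)\,p\log(2q)\sqrt{Nq\,\Gamma\,\ell^{r-1}} .$$

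*Proof.* Interpolate each marginal linearly, obtaining product priors $\Pi_t$ and mixtures $P^t$ for $0\le t\le1$. Fix $J$. For $e=(i,j)$, put $X_e=\int\phi_{ij}\,dW_i$, where $W_i=Y_i-\int\langle J_i,\phi_i\rangle ds$ is Brownian under $P_J$. By (3), replacing $J_e$ with $b$ multiplies $P_J$ by $\mathcal E_\lambda((b-J_e)X_e)$. Therefore

$$
\frac{d}{dt}P^t=\int\Big(\sum_e\Xi_e\Big)P_J\,\Pi_t(dJ),\qquad
\Xi_e=\int\mathcal E_\lambda\big((b-J_e)X_e\big)\,\Delta_e(db).
$$

It suffices to bound $\sum_e\Xi_e$ in $L^2(P_J)$, uniformly in $J$.

Apply Lemma 1 to the translate of $\Delta_e$ by $-J_e$. It gives $\Xi_e=\int V_e\,dX_e$ for a martingale $V_e$ with $\mathbb E_JV_e(\lambda)^2\le Cp^2\ell^{r-1}$. Collect these martingales into row vectors $V_i$. The $W_i$ are orthogonal, so Lemma 2 gives

$$
\mathbb E_J\Big(\sum_e\Xi_e\Big)^2=\sum_i\mathbb E_J\int_0^\lambda\langle V_i,\phi_i\rangle^2ds\le CN\log^2(2q)\,\Gamma\,q\,p^2\ell^{r-1}.\qquad\square
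$$

The next lemma is the Kalman–Bucy filter written in terms of $M_i$.

**Lemma 4 (masking).** *Given a sensing model, let $\widetilde P_J$ be the average of $P_{J+\gamma}$ over a matrix $\gamma$ with independent $\mathcal N(0,\tau)$ entries. Then $(\widetilde P_J)$ is a sensing model with the same $\ell$ and with $\Gamma=1/\tau$.*

*Proof.* Put $G_i=(I+\tau M_i)^{-1}$. Gaussian integration of (3) shows that $d\widetilde P_J/d\widetilde P_0$ has the form (3) with

$$\tilde h_i=G_ih_i,\qquad \widetilde M_i=M_iG_i=(I-G_i)/\tau .$$

Let $\tilde\phi_i=G_i\phi_i$. Since $dG_i=-\tau\tilde\phi_i\tilde\phi_i^{\mathsf T}ds$, we obtain

$$
d\widetilde M_i=\tilde\phi_i\tilde\phi_i^{\mathsf T}ds,\qquad
d\tilde h_i=\tilde\phi_i\,d\widetilde Y_i,\qquad
d\widetilde Y_i:=dY_i-\langle\tau\tilde h_i,\phi_i\rangle ds .
$$

Under $\widetilde P_0$, the conditional mean of $\gamma_i$ given the data up to time $s$ is $\tau\tilde h_i(s)$. Thus $\widetilde Y$ is a martingale in the data filtration, and it is a standard Brownian motion by Lévy's theorem. Finally, $\widetilde M_i\preceq M_i$ and $\widetilde M_i\preceq I/\tau$, which gives (4). $\square$

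Bounded weights have no Gaussian component, but finitely many moments can imitate one. Define $\mathrm{He}_l(b;\tau)=\mathbb E(b+\mathrm i\sqrt\tau\,\xi)^l$, with $\xi$ standard normal. On polynomials, the linear map $b^l\mapsto\mathrm{He}_l(b;\tau)$ inverts convolution with $\mathcal N(0,\tau)$.

**Lemma 5.** *Let $\mu$ be a probability measure on $[-1,1]$ with at least $r$ support points. There is $c_0$ with the following property. For all sufficiently small $c>0$ and all $p\in(0,1]$, some probability measure $\mu'$ on $[-c_0,c_0]$ makes $\pi_{\mu'}*\mathcal N(0,cp)$ and $\pi_\mu$ agree in all moments of order below $2r$. For $l<2r$, the first $l$ moments of $\mu'$ depend only on $c$, $p$ and the first $l$ moments of $\mu$.*

*Proof.* We need $\mu'$ to have the moments

$$y_0=1,\qquad y_l=p^{-1}\int\mathrm{He}_l(b;cp)\,\pi_\mu(db)\quad(1\le l<2r).$$

On $[-1,1]$ we have $\mathrm{He}_l(b;\tau)=b^l+O(\tau)$. Hence $y_l=m_l(\mu)+O(c)$, uniformly in $p$. The matrix $(m_{i+j}(\mu))_{0\le i,j<r}$ is positive definite, so $(y_{i+j})$ is uniformly positive definite for small $c$.

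By Gaussian quadrature [14], numbers $y_0,\dots,y_{2r-1}$ with $(y_{i+j})_{0\le i,j<r}$ positive definite are the moments of a positive measure with $r$ atoms. The atoms are the eigenvalues of $(y_{i+j})^{-1}(y_{i+j+1})$, so they are uniformly bounded. $\square$

*Proof of Theorem 4.* For a column, apply Lemma 3 with $N=n-1$, $q=1$ and $\Gamma=\ell$.

For $N$ rows, Lemma 3 with $q=n-1$ and $\Gamma=q\ell$ gives

$$\mathrm{TV}\le C\log n\sqrt{Nd^2\lambda^r}. \tag{5}$$

We need a second bound. The nonzero measure $\mu-\nu$ annihilates polynomials of degree below $r$, so the common support has more than $r$ points. Apply Lemma 5 to $\mu$ and $\nu$ with the same $c\le1/2$. In both priors, replace each marginal $\pi_\mu$ by $\pi_{\mu'}*\mathcal N(0,cp)$, and likewise for $\nu$.

Make these replacements one entry at a time, as in Lindeberg's method. Condition on the other entries and use as reference the law in which the chosen entry is zero. The difference $\Delta$ of the two marginals annihilates polynomials of degree below $2r$, and

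$$\int|b|^{2r}e^{b^2\ell/2}|\Delta|(db)\le C\big(p+(cp)^r\big)\le Cp .$$

Lemma 1, with $2r$ in place of $r$ and with $l=0$, bounds the cost of one replacement by $Cp\ell^r$. All replacements together cost at most $CNd\lambda^r$.

Now integrate out the Gaussian components by Lemma 4. This leaves a sensing model with $\Gamma=1/(cp)$ and marginals $\pi_{\mu'}$ or $\pi_{\nu'}$, whose moments agree below order $r$. Lemma 3 gives

$$\mathrm{TV}\le C\log n\sqrt{Nd\lambda^{r-1}}+CNd\lambda^r. \tag{6}$$

If $Nd\lambda^{r-1}\le1$, the first term absorbs the second. Otherwise the first term is already a trivial bound. Since $\min(d^2\lambda^r,d\lambda^{r-1})\le2\Lambda_r^{\rm in}$, the theorem follows from (5) and (6). $\square$

### SI-4. Lower bounds

Fix any admissible couplings. Let $k=k^\bullet$, and assume $0<\varepsilon<E_k$, since there is nothing to prove if $E_k=0$. Choose $\mu,\nu$ with the same first $k$ moments and

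$$\mathcal P(\mu)-\mathcal P(\nu)>2E_k-\varepsilon .$$

Mix both with a small amount of $(\mu+\nu+\delta_0)/3$. This preserves these conditions and gives both measures the same support and an atom at $0$. We may assume that estimators take values between the extremes of $\mathcal P$.

*Theorem 1.* Give each row the type $\mu$ or $\nu$ by independent fair coins. Draw its entries independently from $\pi_\mu$ or $\pi_\nu$ accordingly. The atom at $0$ and Chernoff's bound make $J$ admissible with probability $1-o(1)$. Each in-profile converges in probability to the type of its row.

Condition on all rows except row $i$. Apply Theorem 4 with $N=1$ and $r=k+1$. Because $\Lambda_{k+1}^{\rm in}$ decays as a power of $n$, the two types of row $i$ give data laws at distance $o(1)$, uniformly. The expected error at node $i$ is therefore at least

$$\tfrac12\big(\mathcal P(\mu)-\mathcal P(\nu)\big)-o(1).$$

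Average over $i$, discard the inadmissible matrices at cost $o(1)$, and let $\varepsilon\to0$. The same argument with columns handles out-profiles.

*Theorem 2.* Use the row prior with $k=k^{\rm out}$. In the sensing model for row $i$, set $\phi_i$ to zero from the time $\inf\{s:\|M_i(s)\|>\kappa_n\lambda\}$ onward. The likelihood (3) is unchanged on the event $\|M_i(\lambda)\|\le\kappa_n\lambda$. The laws therefore change by $o(1)$, on average over the prior. Lemma 3 with $\Gamma=\kappa_n\lambda$ bounds the distance between the two types by

$$C\log n\sqrt{\kappa_n\Lambda_{k+1}^{\rm out}}\to0 .$$

Conclude as above.

*Theorem 3(a).* Apply Theorem 4 with $N=n$ and $r=k^{\rm all}+1$ to the two ensembles given by $\mu$ and $\nu$.

*Theorem 3(b).* Fix all labels except $z_i$. Flipping $z_i$ changes the laws of row $i$ and column $i$ only. Change first the row and then the column. Since $\Lambda_r^{\rm out}\le2\Lambda_r^{\rm in}$, Theorem 4 shows that the law of the data changes by $o(1)$. Thus $\mathbb E[z_iz_j\hat z_i\hat z_j]=o(1)$ uniformly for $i\ne j$, and the mean squared overlap tends to zero. $\square$

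### SI-5. Upper bounds

**Lemma 6 (pooled measurements).** *Fix a set of resting nodes and a power of two $L$. Let $Q$ be an $L\times n$ matrix whose columns have $\ell^1$-norm at most $\rho$ and vanish at resting nodes. With budget $\lambda'$, an experiment can produce the readings*

$$QJ_i+\xi_i\quad\text{for all resting }i,\qquad \xi_i\sim\mathcal N\big(0,(4\rho^2/\lambda')I\big)\text{ independent},$$

*up to an arbitrarily small error in $L^1$. The error is uniform over admissible couplings and matrices $J$ with entries in $[-1,1]$.*

*Proof.* Let $H$ be an $L\times L$ Hadamard matrix. The entries of $F=HQ/\rho$ lie in $[-1,1]$. Divide the budget into $L$ slots, each with two equal halves. In slot $l$, set the target state $\bar x_j$ to $1$ for a fraction $\max(F_{lj},0)$ of the first half and a fraction $\max(-F_{lj},0)$ of the second. Set it to $0$ otherwise.

Suppose first that the couplings are evaluated at $\bar x$. For resting $i$, we have $f_{ij}(0,\bar x_j)=f_{ij}(0,0)+\bar x_j$. The increments of $Y_i$ over the two halves of slot $l$ then differ by

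$$\frac{\lambda'}{2L}(FJ_i)_l+\mathcal N(0,\lambda'/L),$$

with independent noises. Multiplying by $(2\rho/\lambda')H^{\mathsf T}$ gives the stated readings.

To approximate this ideal, use $u_i=-\omega(x_i-\bar x_i)$. The interaction is bounded and the number of switches is finite. Variation of constants gives $\mathbb E\int|x_i-\bar x_i|\,dt\to0$ as $\omega\to\infty$, uniformly for fixed $n$. The Lipschitz bound completes the proof. $\square$

Our statistics are polynomials in finitely many readings. For each $n$ we take $\omega$ so large that they differ from their ideal values by at most $n^{-3}$, with probability $1-o(1)$. It is therefore enough to analyze ideal readings.

*From moments to properties.* Fix $\varepsilon>0$. By compactness there is $\delta>0$ such that measures whose first $k$ moments differ by at most $2\delta$ have values of $\mathcal P$ within $2E_k+2\varepsilon$. Given moment estimates, consider all measures matching them within $\delta$, and output the midpoint of the range of $\mathcal P$ on this set. If the set is empty, output $\mathcal P(\delta_0)$. The error is at most $E_k+\varepsilon$ whenever the estimates are accurate to $\delta$. It remains to estimate each moment of order $r\le k$ consistently and uniformly.

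*Out-profiles.* Use two rounds for each binary digit of the node index. In each round, the nodes with one value of that digit rest, and $Q$ is the identity on the others, padded with zeros. Every ordered pair is covered. We obtain independent readings

$$Z_{ij}=J_{ij}+\mathcal N(0,v),\qquad v=O(\log n/\lambda).$$

This also solves PI when $\lambda\gg\log^2n$. For $\lambda=n^{-\theta}$, the variable $\mathrm{He}_r(Z_{ij};v)$ has mean $J_{ij}^r$ and variance at most $Cv^r$. Hence $d^{-1}\sum_{i\neq j}\mathrm{He}_r(Z_{ij};v)$ is unbiased for $m_r(\mu_j^{\rm out})$, with variance at most $C\log^rn/\Lambda_r^{\rm out}$. This tends to zero for $r\le k^{\rm out}$.

*In-profiles.* Here we use random pools, as in hashing-based sketches [15]. Let $L$ be the least power of two exceeding $k+1+d\lambda$. Color the nodes by independent fair coins and use two rounds, with one color resting in each. For the other nodes, draw the entries $Q_{gj}$ independently from the Poisson law of mean $1/L$.

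All column sums are at most $\rho=\log n$ with probability $1-o(1)$. If this fails we abort, at a cost $o(1)$. We analyze the ideal readings without conditioning on this event.

Given the colors, the $L$ readings of a resting node $i$ are independent and identically distributed. Their cumulants are

$$
\kappa_r=\frac1L\sum_{j\text{ not resting}}J_{ij}^r+v\,\mathbf 1_{r=2},\qquad v=\frac{8\log^2n}{\lambda}.
$$

Since $d/L\le1/\lambda$, we have $|\kappa_r|\le2v$ for all $r$. The central moment of order $2r$ is therefore at most $Cv^r$.

Let $\hat\kappa_r$ be Fisher's unbiased $k$-statistic. For $r\ge2$ it is a U-statistic whose kernel is a translation-invariant homogeneous polynomial of degree $r$ in $r$ samples. Its variance is at most $r/L$ times that of the kernel [16], hence at most $Cv^r/L$. The same bound holds for the sample mean $\hat\kappa_1$.

Each source has the color opposite to $i$ with probability $1/2$. Thus $(2L/d)(\hat\kappa_r-v\mathbf 1_{r=2})$ is unbiased for $m_r(\mu_i^{\rm in})$, with variance at most

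$$\frac{CLv^r}{d^2}+\frac1d\le\frac{C\log^{2r}n}{\Lambda_r^{\rm in}}+\frac1d .$$

This tends to zero for $r\le k^{\rm in}$ and completes Theorem 1. $\square$

*Theorem 3(a).* Choose $L$ as above. Let $\lfloor n/2\rfloor$ nodes rest, and form $L$ disjoint pools of $q=\lfloor n/(2L)\rfloor$ other nodes. Take the pool indicators as the rows of $Q$.

The $\lfloor n/2\rfloor L$ readings are independent and identically distributed, with cumulants $q\kappa_r(\pi_\mu)+(4/\lambda)\mathbf 1_{r=2}$. These are $O(1/\lambda)$, because $|\kappa_r(\pi_\mu)|\le Cp$. The $k$-statistics therefore estimate $\kappa_r(\pi_\mu)/p$ with variance at most

$$\frac{C\lambda^{-r}}{nL(qp)^2}\le\frac C{\Lambda_r^{\rm all}} .$$

Each $m_r(\mu)=m_r(\pi_\mu)/p$ is a polynomial with bounded coefficients in the bounded quantities $\kappa_l(\pi_\mu)/p$, $l\le r$. It is thus estimated consistently for $r\le k^{\rm all}$. $\square$

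*Corollary 1.* The number $k^{\rm in}$ is finite for every $\theta>0$ and tends to infinity as $\theta\to0$. Also, $E_k=0$ exactly when $\mathcal P$ is a function of $k$ moments. A polynomial can vanish at $0$ and equal $1$ on $\mathbb V\setminus\{0\}$ exactly when $\mathbb V$ is finite. This proves (a). For (b), note that $\Lambda_1^{\rm out}\le\lambda$, so $k^{\rm out}=0$.

For the lower bound in (c), the operator norm of a matrix is at least the average absolute value of its column sums, so Theorem 1 applies.

For the upper bound, put $k=k^{\rm out}$ and subtract the constant term from a best approximant of $\varphi$. The resulting polynomial $\psi$ satisfies $\psi(0)=0$ and $|\psi-\varphi|\le2E_k$ on $\mathbb V$. By Schur's test, the matrices $(\psi(J_{ij}))$ and $(\varphi(J_{ij}))$ differ by at most $2E_kd$ in norm. If $k=0$, then $\psi=0$ and we are done.

Otherwise estimate $\psi(J_{ij})$ using the Hermite polynomials of $Z_{ij}$. The errors are independent and centered, with fourth moments $O(v^{2k})$. An $n\times n$ matrix with independent centered entries of fourth moment at most $w^4$ has expected norm at most $Cw\sqrt n$ [17]. Here this is $O(\sqrt{nv^k})=o(d)$. $\square$

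### SI-6. Recovering two communities

We prove the upper bound in Theorem 3(b) by a noisy power iteration, in the spirit of [18]. Write $\Lambda_r^{\rm in}\asymp n^\eta$ with $0<\eta\le1$, and put $\varepsilon=\eta/8$. The budget is split equally among a bounded number of probes. For a set $\mathcal S$ of nodes, write $z(\mathcal S)=\sum_{j\in\mathcal S}z_j$.

*One probe.* Let $L$ be the least power of two exceeding $1+d\lambda$. Split $\mathcal S$ into $L$ pools of size at most $\lceil n/L\rceil$, and let all other nodes rest. Consider a node $i$ that has not been used so far. Let $Z_{ig}$ be its reading for pool $g$, minus $|g|p(m_1(\mu)+m_1(\nu))/2$.

The cumulants of $\pi_\mu$ and $\pi_\nu$ agree below order $r$. At order $r$ they differ by $pc_*$, where $c_*=m_r(\mu)-m_r(\nu)\ne0$. Given the labels and the readings used earlier, the $Z_{ig}$ are independent and

$$\mathbb E Z_{ig}^r=c_g+\tfrac12\,pc_*\,z_i\,z(g)$$

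for known constants $c_g$. Define

$$U_i=\lambda^{r/2}L^{-1/2}\sum_g(Z_{ig}^r-c_g).$$

Its conditional mean is $z_i\zeta$, where $\zeta$ does not depend on $i$ and

$$|\zeta|\asymp n^{\eta/2}\,|z(\mathcal S)|/n .$$

The cumulants of $Z_{ig}$ are $O(1/\lambda)$, and $Z_{ig}$ is centered when $r\ge2$. By the Marcinkiewicz–Zygmund inequality, every central moment of $U_i$ is bounded independently of $n$.

*Amplification.* Take a block of $n'=\lfloor n/\log n\rfloor$ unused nodes. Put each node $i$ of this block into a new set $\mathcal S'$ with probability $\frac12(1+\chi(n^{-\varepsilon}U_i))$, where $\chi$ clips to $[-1,1]$. Given the labels and readings of the nodes used earlier, the variables $z_i\mathbf 1_{i\in\mathcal S'}$ are independent and identically distributed.

If $|\zeta|\le n^\varepsilon/2$, the moment bounds show that their mean is $\frac12n^{-\varepsilon}\zeta+O(n^{-2})$. Otherwise their mean has absolute value at least $1/5$ for large $n$. The variance of $z(\mathcal S')$ is at most $n$. Hence, whenever $|z(\mathcal S)|\ge n^{1/2-\varepsilon}$, Chebyshev's inequality gives

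$$|z(\mathcal S')|\ge\min\{n^{\eta/4}|z(\mathcal S)|,\ n'/10\}$$

with probability $1-o(1)$.

Start with any fixed block of $n'$ nodes. It satisfies $|z(\mathcal S)|\ge n^{1/2-\varepsilon}$ with probability $1-o(1)$, by the central limit theorem. After $\lceil2/\eta\rceil+1$ amplifications we have $|z(\mathcal S)|\ge n'/10$.

In one further probe $|\zeta|\to\infty$. For each unused node, $\operatorname{sign}U_i=z_i\operatorname{sign}\zeta$ with probability $1-o(1)$. Only $o(n)$ nodes have been used, so the overlap tends to one. $\square$

## References

1. M. T. Angulo, J. A. Moreno, G. Lippner, A.-L. Barabási, Y.-Y. Liu, Fundamental limitations of network reconstruction, arXiv:1508.03559.
2. N. Boullé, D. Halikias, S. E. Otto, A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832.
3. Z. Shumaylov et al., When is a system discoverable from data? Discovery requires chaos, arXiv:2511.08860.
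4. J. Bento, M. Ibrahimi, A. Montanari, Learning networks of stochastic differential equations, NeurIPS (2010).
5. J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, I. Dokmanić, On minimal observation time for recovering latent Hawkes networks, arXiv:2605.08400.
6. S. Delattre, N. Fournier, Statistical inference versus mean field limit for Hawkes processes, Electron. J. Stat. 10 (2016).
7. A. Mauroy, J. Hendrickx, Spectral identification of networks using sparse measurements, SIAM J. Appl. Dyn. Syst. 16 (2017).
8. O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Relat. Fields 113 (1999).
9. T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).
10. W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017); Estimating learnability in the sublinear data regime, NeurIPS (2018).
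11. Z. Fan, Y. Shen, H. Wang, Y. Wu, preprint on the method of moments for empirical Bayes linear regression (2026; cited from memory).
12. E. Arias-Castro, E. J. Candès, M. A. Davenport, On the fundamental limits of adaptive sensing, IEEE Trans. Inf. Theory 59 (2013).
13. F. Nazarov, G. Pisier, S. Treil, A. Volberg, Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts, J. Reine Angew. Math. 542 (2002).
14. N. I. Akhiezer, *The Classical Moment Problem* (Oliver & Boyd, 1965).
15. M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, ICALP (2002).
16. W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948).
17. R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. 133 (2005).
18. M. Hardt, E. Price, The noisy power method: a meta algorithm with applications, NeurIPS (2014).
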